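# Exact confidence limits for bounded U-statistics and second-order correctness of the bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence limit, possibly randomized, is exact if it has its nominal coverage under every distribution. For U-statistics with bounded kernels we determine how close an exact limit can be to a bootstrap limit. Exact limits within $O_p(1/n)$ of the normal-theory limit always exist. At a non-degenerate distribution, under two algebraic conditions that are automatic for means, we find all possible limit laws of the term of order $1/n$. They are the laws whose characteristic functions vanish at the nonzero real zeros of an explicit function $\chi$. Hence a bootstrap limit with the usual one-term expansion lies within $o_p(1/n)$ of an exact limit if and only if $\chi$ has no such zero. Under the same conditions, a single exact procedure minimizes the asymptotic variance of this term at every distribution for which the zeros are simple.

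*AMS subject classifications:* primary 62G15; secondary 62E20, 62G09

*Keywords:* Bootstrap; Weighted U-statistic; Exact confidence limit; Second-order correctness

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from an unknown distribution $F$ on a measurable space, and that $h$ is a bounded symmetric kernel of degree $m$. After rescaling, $0\le h\le1$. The letter $I$ denotes an $m$-element subset of $\{1,\dots,n\}$, $h_I$ is the kernel evaluated at $(X_i)_{i\in I}$, and $\operatorname{av}$ is the average over all $I$. Put
$$U_n=\operatorname{av}h_I,\qquad \theta=\theta(F)=EU_n,\qquad g(x)=Eh(x,X_2,\dots,X_m)-\theta,\qquad \sigma_g^2=Eg^2(X_1).$$
Let $\hat g_i$ be the average of $h_I-U_n$ over the sets containing $i$. Fix $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha)$. The normal-theory lower confidence limit for $\theta$ is
$$L_n^0=U_n-zs_n,\qquad s_n^2=\frac{m^2}{n^2}\sum_{i=1}^n\hat g_i^2. \tag{1}$$

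Resampling refines the normal approximation. For $m=2$, Wang and Jing [15] obtained one-term Edgeworth expansions for the weighted bootstrap, and Helmers [6] treated Efron's bootstrap for the studentized statistic. Inverting such an expansion gives a limit of the form
$$\hat L_n=L_n^0+\frac{b+o_p(1)}{n} \tag{2}$$
with a constant $b$. If $m\le2$ and $g(X_1)$ is non-lattice, the bootstrap-$t$ limit has this form with the Cornish–Fisher constant
$$b(F)=\frac{m}{6\sigma_g^2}\Big\{(2z^2+1)Eg^3(X_1)+3(m-1)(z^2+1)E\big(g(X_1)g(X_2)h\big)\Big\}. \tag{3}$$
Here and below, $h$ inside an expectation means $h(X_1,\dots,X_m)$.

The aim of these corrections is to approach an exact limit. Following Efron [2] and Hall [5], a limit is called second-order correct if it agrees with an exact limit through the term of order $1/n$. In nonparametric problems, however, the exact limit used in this comparison depends on the unknown $F$, so it is not a statistic. We ask whether the bootstrap is close to a procedure that really is exact. We call a function $L_n$ of the sample and an independent uniform variable an *exact limit* if
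$$P_F\{L_n>\theta(F)\}=\alpha\quad\text{for every }F. \tag{4}$$

The answer depends on
$$\chi(t)=E\Big[(h-\theta)\exp\Big\{itm\sum_{j=1}^m g(X_j)\Big\}\Big],\qquad Z=\{t\in\mathbb R\setminus\{0\}:\chi(t)=0\}. \tag{5}$$
Under conditions (A1)–(A3) below, which for a mean require only positive variance, $\hat L_n$ is within $o_p(1/n)$ of an exact limit if and only if $Z$ is empty. This requirement is strictly stronger than the non-lattice condition of Edgeworth theory. It fails for the mean of a uniform distribution, and it holds for the one-sample Wilcoxon kernel at every continuous symmetric distribution. We also describe all second-order terms that exact limits can have and, when the zeros are simple, attain the smallest one without knowing $F$.

Stevens [14] constructed exact randomized limits for a binomial proportion. Useful limits do not exist for an unrestricted mean [1]. For a bounded mean, Romano and Wolf [11] obtained intervals that are conservative for every $n$ and asymptotically efficient. The closest work is the recent preprint [8], which gives randomized intervals for a bounded mean with exact coverage and first-order optimal width; see also the leave-one-out duality of Zhu and Duchi [17]. Our subject is the next order, for kernels of any degree.

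Two classical ideas underlie the proofs. One is to build similar tests from unbiased estimators of zero, as in Wijsman [16] and Hoeffding [7]; we combine it with Stein's equation [13]. The other is Linnik's [9] continuation of the similarity identity to complex parameters. McCormack [10] makes related use of the polynomial form of power functions.

Section 2 states the main results. Section 3 constructs exact limits from weighted U-statistics. Section 4 contains the proofs, and the Appendix contains five lemmas.

## 2. Main results for exact limits

For a confidence limit $L_n$, write
$$D_n=n(L_n-L_n^0).$$

### 2.1. Existence

The first theorem makes no assumption on $F$.

**Theorem 2.1.** *Let $p\ge3$ be an integer. There are exact limits $L_n$, $n\ge m$, and a constant $C=C(m,\alpha,p)$ such that, for every sample and every $x>0$,*
$$P(|D_n|>x\mid X_1,\dots,X_n)\le Cx^{-p}.$$

### 2.2. The possible second-order terms

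Define
$$\beta_t(x)=E\Big[(h-\theta)\exp\Big\{itm\sum_{j=1}^m g(X_j)\Big\}\,\Big|\,X_1=x\Big].$$
Let $\mathcal N(F)$ be the set of probability laws on $\mathbb R$ whose characteristic functions vanish on $Z$.

**Theorem 2.2.** *Let $F$ satisfy*

(A1) $\sigma_g>0$;

(A2) *the form $a\mapsto E[(h-\theta)a(X_1)\cdots a(X_m)]$ is an irreducible real polynomial on some finite-dimensional space of bounded real functions;*

(A3) $E|\beta_t(X_1)|^2>0$ *for every* $t\in Z$.

*Then a law $\nu$ is the weak limit under $F$ of $D_n$, for some sequence of exact limits, if and only if $\nu\in\mathcal N(F)$. Condition* (A2) *may be omitted when $Z$ is empty.*

The set $\mathcal N(F)$ is invariant under translation, and it contains a point mass exactly when $Z$ is empty. This gives the following criterion.

**Corollary 2.1.** *Assume* (A1)–(A3), *and let $\hat L_n$ satisfy* (2). *There are exact limits with $L_n-\hat L_n=o_p(1/n)$ under $F$ if and only if $Z$ is empty.*

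**Remark 2.1.** For $m=1$, (A1) implies (A2) and (A3). For $m=2$, (A2) holds whenever the operator on $L^2(F)$ with kernel $h-\theta$ has rank at least three. Since $\chi'(t)=im^2E\{g(X_1)\beta_t(X_1)\}$, the inequality in (A3) holds at every simple zero.

**Remark 2.2.** The proof of necessity uses (4) only for distributions whose density with respect to $F$ is uniformly close to one. So the obstruction remains if discrete distributions are excluded from the model.

### 2.3. The best exact limit

Put
$$v(F)=\inf\{\operatorname{Var}(\nu):\nu\in\mathcal N(F)\}.$$
Then $v(F)=0$ if $Z$ is empty, while $v(F)\ge2/t^2$ for each $t\in Z$.

**Theorem 2.3.** *There is one sequence of exact limits $L_n^*$, not depending on $F$, with the following properties. Let $F$ satisfy* (A1) *and*

(B) *either $Z$ is empty, or* (A2) *holds and all zeros in $Z$ are simple.*

*Then $D_n^*=n(L_n^*-L_n^0)$ satisfies $\operatorname{Var}D_n^*\to v(F)$, and every sequence of exact limits satisfies $\liminf\operatorname{Var}D_n\ge v(F)$. If also $m\le2$ and $g(X_1)$ is non-lattice, then*
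$$n^2E\{L_n^*-L_n^0-b(F)/n\}^2\to v(F). \tag{6}$$

If $g(X_1)$ is lattice, then $Z$ is nonempty. Thus for $m\le2$, $\sigma_g>0$ and $Z$ empty, $L_n^*$ agrees with the bootstrap-$t$ limit up to $o_p(1/n)$.

**Remark 2.3.** Let $h(x,y)=1\{x+y>0\}$ and let $F$ be continuous and symmetric about zero. Then $g(X_1)$ is uniform on $[-\frac12,\frac12]$ and $h=1\{g(X_1)+g(X_2)>0\}$ a.s. Hence
$$\chi(t)=i\int_0^1(1-s)\sin(2ts)\,ds=\frac{i(2t-\sin2t)}{4t^2},$$
and $Z$ is empty.

**Remark 2.4.** For $m=1$, $\chi(t)/(it\sigma_g^2)$ is the characteristic function of the zero-bias law [4] of $g(X_1)$. For Bernoulli data, $\mathcal N(F)$ consists of the laws that are uniform modulo one, in agreement with Stevens's randomization. For the mean of the uniform law on $[-1,1]$, $Z$ consists of the nonzero roots of $\tan t=t$, and Lemma A.5 gives
$$v(F)=\tfrac15=\tfrac35\sigma_g^2.$$
To leading order, $v(F)/n^2$ is then the variance added to the sample mean by discarding $3/5$ of an observation.

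**Remark 2.5.** The constructions prove existence, and we have not tried to make their constants practical. The converse results leave open the cases where (A2) or (A3) fails.

## 3. Exact limits from weighted U-statistics

If $\Psi_I$ is bounded and does not involve $(X_i)_{i\in I}$, then the weighted U-statistic $\operatorname{av}\{(h_I-\theta)\Psi_I\}$ has mean zero. We choose the weights so that $\alpha$ plus this statistic decreases in $\theta$ and is nearly a step function.

For $w\in\mathbb R^n$ put $w_I=\prod_{i\in I}w_i$ and $\operatorname{av}_wc_I=\operatorname{av}(w_Ic_I)/\operatorname{av}w_I$. With a large constant $K$, define
$$u=n\operatorname{av}_wh_I,\qquad u_i=\frac{\partial u}{\partial w_i},\qquad r^2=\sum_iw_iu_i^2+K^4,\qquad \ell(w)=u-zr.$$
At $w=\mathbf 1=(1,\dots,1)$ we have $u=nU_n$, $u_i=m\hat g_i$ and $r^2=r_0^2:=n^2s_n^2+K^4$.

Let $\mathbf 1_I$ be the indicator vector of $I$. Write $\Delta_Ic(w)=c(w-\mathbf 1_I)-c(w)$ and $d_I=\Delta_I\ell$. For a function $f(y,w)$, primes denote derivatives in $y$. Set
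$$x=y+zr,\qquad f_I=f(y+d_I,w-\mathbf 1_I),$$
$$\mathcal Af=\operatorname{av}_w\{(nh_I-u+x)f_I-K^4f_I'\},\qquad \mathcal A_0f=xf-r^2f'.$$
We invert $\mathcal A$ approximately by repeatedly inverting the Stein operator $\mathcal A_0$.

Let $B(y)=(1+y^2/K^2)^{-(p+1)/2}$, let $S$ be the distribution function with density proportional to $B$, and put $\psi(y)=\exp\{-y^2/(2r^2)-zy/r\}$. Starting from $\varepsilon_0=S-\alpha$, define
$$\lambda_k=-\frac{\int\varepsilon_k\psi}{\int B\psi},\qquad f_k(y)=\frac1{r^2\psi(y)}\int_y^\infty(\varepsilon_k+\lambda_kB)\psi,\qquad \varepsilon_{k+1}=(\mathcal A_0-\mathcal A)f_k. \tag{7}$$
Then $\mathcal A_0f_k=\varepsilon_k+\lambda_kB$. With $N=2p+3$, summation gives
$$\alpha+\mathcal A\sum_{k<N}f_k=S+B\sum_{k<N}\lambda_k-\varepsilon_N. \tag{8}$$

Let $H(y,w)$ be the expectation of (8) at $y+\xi$, where $\xi$ is normal with mean zero and variance $K^4$. For $|J|\le m$, let $H_J(y)$ and $\ell_J$ be the values at $w=\mathbf 1-\mathbf 1_J$. We omit $J$ when it is empty. Put $\delta_n=(1+ns_n)^{-1}$.

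**Theorem 3.1.** *There are $K$, $C$ and $n_0$, depending only on $m,\alpha,p$, such that the following hold for $n\ge n_0$. The quantities $H_J$ and $\ell_J$ do not involve $(X_j)_{j\in J}$, and*
$$EH(\ell-n\theta)=\alpha\quad\text{under every }F. \tag{9}$$
*For every sample and $|y|\le3n$,*
$$0<H(y)<1,\qquad |H(y)-1\{y>0\}|\le C(1+|y|)^{-p},\qquad C^{-1}\le(1+|y|)^{p+1}H'(y)\le C. \tag{10}$$
*For every sample and every real $y$,*
$$|H'|+|H''|\le C,\qquad |H_I'-H'|\le C\delta_n,\qquad \sum_i(H_{\{i\}}'-H')^2\le C\delta_n^2, \tag{11}$$
$$|\ell-nL_n^0|\le C\delta_n,\qquad |\ell_I-\ell|\le C,\qquad \operatorname{av}\Big(\ell_I-\ell+m\sum_{i\in I}\hat g_i\Big)^2\le \frac Cn. \tag{12}$$

Theorem 2.1 follows. Given the sample, let $Y$ have distribution function $H$ on $[-3n,3n)$, with its remaining mass at $3n$, and put
$$L_n=(\ell-Y)/n. \tag{13}$$
For large $n$ we have $|\ell-n\theta|<3n$ for all $\theta\in[0,1]$. So $L_n>\theta$ has conditional probability $H(\ell-n\theta)$, and (9) gives exactness. The tail bound follows from (10) and (12). For the finitely many remaining $n$, take $L_n=2$ with probability $\alpha$ and $L_n=-1$ otherwise.

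## 4. Proofs of main results

We begin with Theorem 3.1, on which the other constructions depend. The value of $C$ may change from line to line.

### 4.1. Proof of Theorem 3.1

Take $n\ge K^4$, so that $K^2\le r_0\le C\sqrt n$. Until $K$ is fixed in Step 4, constants do not depend on $K$, $n$ or the sample.

We regard functions of $w$ as power series about $\mathbf 1$, with the norms $\|\cdot\|_\rho$ of Lemma A.1. Functions of $(y,w)$ are holomorphic maps from a horizontal strip into this Banach algebra. We start with the radius $\gamma r_0$ of Lemma A.2 and the strip $|\operatorname{Im}y|<K/2$. Each round of (7) reduces the radius by a small fixed fraction of $r_0$ and the width of the strip by a constant. There are boundedly many reductions, so we suppress them in the notation.

Put
$$R=r_0+|\operatorname{Re}y|,\qquad V=R^{-1}+(r_0\sqrt n)^{-1},\qquad W_k=V^k+K^{-k}B(\operatorname{Re}y).$$
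Then $V\le1/K$ and $VW_k\le W_{k+1}$. Each $W_k$ decreases in $|\operatorname{Re}y|$ and changes by a bounded factor under a bounded shift of $y$. We prove by induction on $k\le N$ that, for all $j\ge0$,
$$\|\varepsilon_k^{(j)}\|\le C_jW_{k+j},\qquad \|\lambda_k\|\le CK^{-\max(k,1)},\qquad \|f_k^{(j)}\|\le C_jW_{k+j}/R. \tag{14}$$
The first bound holds for $k=0$, because $|B^{(j)}(y)|\le C_jK^{-j}B(\operatorname{Re}y)$. Assume it for some $k$.

*Step 1: the bound on $\lambda_k$.* Any series $c$ satisfies $\|e^c\|\le\exp\{\operatorname{Re}c(\mathbf 1)+\|c-c(\mathbf 1)\|\}$. By Lemma A.2(a), for real $y$,
$$\|\psi(y)\|\le Ce^{-y^2/(4r_0^2)},\qquad \|\psi(y)-1\|\le C|y|/r_0.$$
Hence $\|\int B\psi-\int B\|\le CK^2/r_0\le C$. Since $\int B$ is a constant multiple of $K$, the series $\int B\psi$ has an inverse of norm at most $C/K$ for large $K$.

For $k\ge1$ we have $\|\int\varepsilon_k\psi\|\le C(r_0^{1-k}+K^{1-k})$, which gives the bound. For $k=0$, note that $\int(1\{y>0\}-\alpha)\psi=0$ at all real $w$ near $\mathbf 1$, and therefore identically. Also $\int(S-1\{y>0\})=0$. Thus
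$$\Big\|\int\varepsilon_0\psi\Big\|=\Big\|\int(S-1\{y>0\})(\psi-1)\Big\|\le CK^2/r_0\le C.$$

*Step 2: the bound on $f_k$.* For $\operatorname{Re}y\ge0$, write
$$f_k(y)=r^{-2}\int_0^\infty\exp\Big\{-\frac{sy+s^2/2}{r^2}-\frac{zs}r\Big\}(\varepsilon_k+\lambda_kB)(y+s)\,ds.$$
By Lemma A.2(a), the exponential has norm at most $C\exp\{-sR/(2r_0^2)\}$. Each derivative of it contributes a factor $-s/r^2$. Therefore
$$\|f_k^{(j)}\|\le C_j\sum_{i\le j}R^{-1-i}W_{k+j-i}\le C_jW_{k+j}/R.$$
The choice of $\lambda_k$ allows us to replace $\int_y^\infty$ in (7) by $-\int_{-\infty}^y$. This gives the same bound for $\operatorname{Re}y\le0$. Differentiating $r^2f_k'=xf_k-\varepsilon_k-\lambda_kB$ also gives
$$r_0^2\|f_k^{(j+2)}\|\le C_jW_{k+j+1}. \tag{15}$$

*Step 3: the bound on $\varepsilon_{k+1}$.* Put $\mathcal Dc_I=\operatorname{av}_w\{(nh_I-u)c_I\}$, so that $\mathcal D1=0$. Then
$$(\mathcal A-\mathcal A_0)f=\{\mathcal Df_I+(r^2-K^4)f'\}+x\operatorname{av}_w(f_I-f)-K^4\operatorname{av}_w(f_I'-f'). \tag{16}$$
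In this step, the norms of $f$ and its derivatives include a supremum over a disc of fixed radius about $y$. Since $\|d_I\|\le C$, Taylor's formula and Cauchy's estimates give
$$f_I=f+\Delta_If+d_If'+d_I\Delta_If'+d_I^2\vartheta_I,\qquad \|\vartheta_I\|\le C\|f''\|.$$
By Lemma A.2(e),
$$\|\mathcal D\Delta_If\|\le C\|f\|,\qquad \|(\mathcal Dd_I+r^2-K^4)f'\|\le Cr_0\|f'\|.$$
By parts (b)–(d) and the Cauchy–Schwarz inequality,
$$\|\mathcal D(d_I\Delta_If')\|\le C\|f'\|,\qquad \|\mathcal D(d_I^2\vartheta_I)\|\le Cr_0^2\|f''\|.$$
The same parts, applied to $\|f_I-f\|\le\|\Delta_If\|+C\|f'\|$, give
$$\|\operatorname{av}_w(f_I-f)\|\le C\{\|f\|/(r_0\sqrt n)+\|f'\|\}. \tag{17}$$
Since $\|x\|\le CR$ and $K^4\le r_0^2$, the norm of (16) is at most
$$C\{RV\|f\|+R\|f'\|+r_0^2\|f''\|\}.$$
The $j$th derivative of (16) is $(\mathcal A-\mathcal A_0)f^{(j)}+j\operatorname{av}_w(f_I^{(j-1)}-f^{(j-1)})$. Step 2, (15) and (17) now give $\|\varepsilon_{k+1}^{(j)}\|\le C_jW_{k+j+1}$. This proves (14).

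*Step 4: the inequalities.* Let $\Omega(y)=ES(y+\xi)$ and $\omega=\Omega'$. Thus $\omega$ is a constant multiple of $K^{-1}EB(y+\xi)$. For real $y$,
$$V^{N+j}\le K^{-1-j}V^{2p+2}\le CK^{-1-j}\{B(y)+n^{-p-1}\}.$$
If $|y|\le3n$, then $n^{-p-1}\le CEB(y+\xi)$, because $P(|\xi|\le n)\ge1/2$. On this range, (8) and (14) yield
$$|H-\Omega|\le C\omega,\qquad |H'-\omega|\le C\omega/K.$$
Moreover $|\omega'|\le C\omega/K$, and integration gives $\omega\le CK^{-1}\min(\Omega,1-\Omega)$.

Now fix $K$ so large that $H$, $1-H$ and $H'$ are within a factor two of $\Omega$, $1-\Omega$ and $\omega$, respectively. This proves (10). The series $H'(y,\cdot)$ and $H''(y,\cdot)$ have bounded norms for all real $y$, so (11) follows from Lemma A.2(b). The bounds (12) follow from $r_0-ns_n\le K^4/r_0$ and Lemma A.2(c).

*Step 5: exactness.* At $w=\mathbf 1-\mathbf 1_J$, every $I$ meeting $J$ has $w_I=0$. By induction, the quantities in (7) at such a point do not involve $(X_j)_{j\in J}$.

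Let $f=\sum_{k<N}f_k$. At $w=\mathbf 1$ and $y=\ell-n\theta+\xi$,
$$\mathcal Af=\operatorname{av}\{n(h_I-\theta)f_I+\xi f_I-K^4f_I'\},\qquad f_I=f(\ell_I-n\theta+\xi,\mathbf 1-\mathbf 1_I).$$
The first term has mean zero by independence. The other two cancel in expectation by Gaussian integration by parts, since $f$ and $f'$ are bounded. This proves (9). ∎

### 4.2. Proof of necessity in Theorem 2.2

We prove slightly more. Suppose that the $L_n$ are exact and that $D_n-c_n$ converges in law to $D$ along a subsequence, for some constants $c_n$. We show that $Ee^{-itD}=0$ for each $t\in Z$. Fix such a $t$ and write $\beta=\beta_t$, so that $E\beta(X_1)=\chi(t)=0$.

*Step 1: a joint limit.* For bounded centred $e$, put $G_n(e)=n^{-1/2}\sum_ie(X_i)$. Define $Q_n$ by
$$n(L_n^0-\theta)=m\sqrt n\{G_n(g)-z\sigma_g\}+Q_n. \tag{18}$$
Up to $O(1/n)$, $ns_n^2$ is a U-statistic with a bounded kernel and mean $m^2\sigma_g^2$. Hence $ns_n-m\sigma_g\sqrt n=G_n(e_0)+o_p(1)$ for a bounded centred $e_0$.

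Let $e_1,e_2,\dots$ be orthonormal eigenfunctions of the second Hoeffding projection of $h$ that belong to its nonzero eigenvalues $l_1,l_2,\dots$. They are bounded and centred. Let $\mathcal E$ be the real span of $g$, $\operatorname{Re}\beta$, $\operatorname{Im}\beta$ and all the $e_j$.

The Hoeffding decomposition and truncation of the eigenfunction expansion (see [12, Section 5.5.2]) show that $(G_n,Q_n)$ converges to $(G,Q)$ in finite-dimensional distributions. Here $G$ is the centred Gaussian process on $\mathcal E$ whose covariance is the inner product of $L^2(F)$, and
$$Q=\binom m2\sum_{j\ge1}l_j\{G(e_j)^2-1\}-zG(e_0).$$
In particular, $Q$ is a function of $G$. Along a further subsequence, the convergence is joint with that of $D_n-c_n$.

Put $T_n=\sqrt n(L_n-\theta)$. By (18), the equality $P(T_n>0)=\alpha$ forces $c_n=o(\sqrt n)$. Thus $T_n$ converges jointly to $T=m\{G(g)-z\sigma_g\}$.

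*Step 2: complex densities satisfying the hypothesis.* The entire function $\chi$ is not identically zero, since $\chi'(0)=im^2\sigma_g^2$. Let $k$ be the multiplicity of its zero at $t$. Fix $\eta>0$ and $e\in\mathcal E$, and put
$$\tau_n=t+\eta n^{-1/(2k)},\qquad a=\exp\{i\tau_nmg+(e+\gamma\bar\beta)/\sqrt n\}.$$
Locally uniformly in $(\gamma,s)\in\mathbb C^2$,
$$\sqrt n\,E\Big[\Big(h-\theta-\frac s{\sqrt n}\Big)\prod_{j\le m}a(X_j)\Big]\to\frac{\eta^k\chi^{(k)}(t)}{k!}+mE\beta e+m\gamma E|\beta|^2-s\big(Ee^{itmg(X_1)}\big)^m.$$
By (A3) and Rouché's theorem, the left side has a zero $\gamma=\gamma_n(s)$, holomorphic in $s$, which converges locally uniformly to $\gamma_0+\gamma_1s$. The constant $\gamma_1$ does not depend on $e$ or $\eta$. As $\eta$ varies, $\gamma_0$ runs through a ray in $\mathbb C$.

Put $M_n(s)=\exp\{G_n(e)+\gamma_n(s)G_n(\bar\beta)\}$. For real $s$ in a compact set and large $n$, Lemma A.3 gives
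$$E\big[(1\{T_n>s\}-\alpha)\,e^{i\tau_nm\sqrt nG_n(g)}M_n(s)\big]=0. \tag{19}$$

*Step 3: extracting the frequency $t$.* Take $\zeta\in C_c^\infty(\mathbb R)$. Two integrations by parts give, uniformly in $A\le\infty$,
$$\sqrt n\int_{-\infty}^A\zeta(s)M_n(s)e^{-i\tau_n\sqrt ns}\,ds=\frac i{\tau_n}\zeta(A)M_n(A)e^{-i\tau_n\sqrt nA}+O\big(n^{-1/2}\|\zeta M_n\|_{C^2}\big),$$
where the first term is zero for $A=\infty$. All moments of $\|\zeta M_n\|_{C^2}$ are bounded, because $e$ and $\beta$ are bounded and centred.

Multiply (19) by $\sqrt n\,\zeta(s)e^{-i\tau_n\sqrt ns}$ and integrate in $s$. Using (18) and discarding a deterministic factor of modulus one, we obtain
$$E\big[e^{-i\tau_n(D_n-c_n+Q_n)}\zeta(T_n)M_n(T_n)\big]\to0.$$
By uniform integrability,
$$E\big[e^{-itD}\,e^{-itQ}\zeta(T)e^{\gamma_1TG(\bar\beta)}\,e^{G(e)+\gamma_0G(\bar\beta)}\big]=0.$$
The left side is entire in $\gamma_0$ and vanishes on a ray, so it also vanishes at $\gamma_0=0$. The variables $e^{G(e)}$, $e\in\mathcal E$, span a dense subspace of $L^2(\sigma(G))$. Consequently
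$$E(e^{-itD}\mid G)\,e^{-itQ}\zeta(T)e^{\gamma_1TG(\bar\beta)}=0\quad\text{a.s.}$$
As $\zeta$ is arbitrary, $E(e^{-itD}\mid G)=0$ a.s. ∎

### 4.3. Proof of sufficiency in Theorem 2.2, and of Theorem 2.3

We take $p=3$ in Theorem 3.1 and reshape the law of $Y$ in (13) by adding a second weighted U-statistic. For $q\in C_c^\infty(\mathbb R)$, define
$$\mathcal T_nq(y)=\operatorname{av}\Big\{(h_I-U_n)\,q\Big(y-m\sum_{i\in I}\hat g_i\Big)\Big\},\qquad \mathcal Tq(y)=E\Big[(h-\theta)\,q\Big(y-m\sum_{j\le m}g(X_j)\Big)\Big].$$

*Step 1: the construction.* Let $q_0=0,q_1,q_2,\dots$ be functions in $C_c^\infty$ which, for each integer $k$, include a $C^1$-dense subset of those supported in $[-k,k]$. Choose $R_j$ so that $\mathcal T_nq_j$ is always supported in $[-R_j,R_j]$.

We give $q_j$ a cost $c_j$. For Theorem 2.3 it is
$$c_j=\int y^2\,\mathcal T_nq_j'(y)\,dy.$$
For Theorem 2.2, let $\check\nu$ be the reflection of $\nu$. Choose $\varphi_k\in C_c$ that determine vague convergence and satisfy $\|\varphi_k\|_1+\|\varphi_k\|_\infty\le1$. The cost is then
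$$c_j=\operatorname{dist}(H'+\mathcal T_nq_j'),\qquad \operatorname{dist}(f)=\sum_k2^{-k}\Big|\int\varphi_kf\,dy-\int\varphi_k\,d\check\nu\Big|.$$

Put $A_0=1$ and, for $j\ge1$,
$$A_j=ns_n^2\Big\{\min_{|y|\le R_j}(H'+\mathcal T_nq_j')\Big\}_+.$$
Evaluation at $y=R_j$ shows that $A_j\le C$, uniformly in $j$. For an integer $M$, let $\pi_0,\dots,\pi_M$ be probabilities proportional to $A_je^{-M(c_j-c_0)}$. Then $\pi_0$ is bounded below by a positive constant depending on $M$.

Let $\pi_{j,I}$ be the same quantities computed from $H_I$ and from the sample with $I$ deleted. Deleting $I$ changes $ns_n^2$ and $\mathcal T_nq_j'$ by $O_M(1/n)$. By (11), $ns_n^2|H_I'-H'|\le Cn^{-1/2}$. Hence $\pi_{j,I}-\pi_j=O_M(n^{-1/2})$, uniformly over all samples.

With $\theta'=(\ell-y)/n$, define
$$\tilde H(y)=H(y)+\operatorname{av}\Big\{(h_I-\theta')\sum_{j\le M}\pi_{j,I}\,q_j(\ell_I-n\theta')\Big\}.$$
The added term has mean zero at $\theta'=\theta(F)$, so $\tilde H$ satisfies (9). By (12), this term vanishes outside a bounded interval of $y$ that depends only on $M$. On that interval $U_n-\theta'=O_M(n^{-1/2})$, and (12) gives
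$$\tilde H'=\sum_{j\le M}\pi_j(H'+\mathcal T_nq_j')+O_M(n^{-1/2}). \tag{20}$$
The sum is at least $\pi_0H'$, since every term with $\pi_j>0$ is positive. So for $n\ge n(M)$ and every sample, $\tilde H$ is increasing on $[-3n,3n]$ and takes values in $(0,1)$.

Using $\tilde H$ in (13) therefore gives an exact limit. Let $M=M_n\to\infty$ so slowly that this applies for all large $n$ and the remainder in (20) tends to zero in $L^1((1+y^2)\,dy)$. For smaller $n$, use the limits of Theorem 2.1. With the first choice of costs, this defines $L_n^*$.

If $j\le M$, $A_j\ge\epsilon$ and $M\ge1/\epsilon$, then $\pi_i\le C\epsilon^{-1}e^{-M(c_i-c_j)}$. It follows that
$$\sum_{i\le M}\pi_ic_i\le c_j+\epsilon+CMe^{-M\epsilon}. \tag{21}$$

*Step 2: behaviour under $F$.* The statistic $ns_n^2$ has variance $O(1/n)$, and its mean tends to $m^2\sigma_g^2>0$. Hence $E\delta_n^2=O(1/n)$. By (11) and the Efron–Stein inequality [3],
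$$\operatorname{Var}H'(y)\le\sum_iE\{H'(y)-H'_{\{i\}}(y)\}^2=O(1/n). \tag{22}$$
By (10), (11) and the Arzelà–Ascoli theorem, every subsequence has a further one along which $H'$ converges to a nonrandom continuous probability density $\mu$, locally uniformly in probability. This density is bounded above and below by positive multiples of $(1+|y|)^{-4}$. It suffices to argue along such a subsequence.

For the unmodified limit (13), $D_n=-Y+o_p(1)$. Section 4.2 therefore shows that $\mu\in\mathcal N(F)$; this is vacuous if $Z$ is empty.

We also have $E\{\hat g_1-g(X_1)\}^2\to0$. By the law of large numbers for U-statistics and equicontinuity, $\mathcal T_nq_j'\to\mathcal Tq_j'$ uniformly in probability. Consider the convex set of probability densities
$$\mathcal C=\{\mu+\mathcal Tq':\ q\in C_c^\infty,\ \mu+\mathcal Tq'\ge0\}. \tag{23}$$
Given a member of $\mathcal C$, replace $q$ by $(1-\epsilon)q$ and approximate the result by some $q_j$. We obtain a strictly positive density with almost the same limiting cost. For this $j$, $A_j$ has a positive limit. By (21), $\sum_i\pi_ic_i$ is asymptotically at most the infimum of the cost over $\mathcal C$, in probability.

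*Step 3: sufficiency in Theorem 2.2.* If $\nu\in\mathcal N(F)$, then also $\check\nu\in\mathcal N(F)$. Lemma A.4(a) and separation of convex sets in finite dimensions give $\inf_{\mathcal C}\operatorname{dist}=0$. Since $\operatorname{dist}$ is convex, (20) shows that the conditional law of $Y$ converges to $\check\nu$ in probability. Thus $D_n$ converges in law to $\nu$.

*Step 4: the variance in Theorem 2.3.* Since $\int y\,\mathcal T_nq'\,dy=0$, we have $EY\to\int y\mu\,dy$. By (10), (20) and (21) with $j=0$, the conditional second moment of $Y$ is uniformly bounded. Step 2 and Lemma A.4(b) therefore give
$$\limsup EY^2\le\inf_{f\in\mathcal C}\int y^2f\,dy\le v(F)+\Big(\int y\mu\,dy\Big)^2.$$
By (12), $D_n^*+Y\to0$ in $L^2$. So $\limsup\operatorname{Var}D_n^*\le v(F)$.

Conversely, suppose that exact limits have bounded $\operatorname{Var}D_n$ along a subsequence. Then $D_n-ED_n$ is tight there, and by Section 4.2 all its limit laws belong to $\mathcal N(F)$. Fatou's lemma gives the lower bound.

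*Step 5: proof of (6).* It remains to show that $\int y\mu\,dy=-b(F)$. Let $\phi=\Phi'$. For $m=2$, bounded $h$ and non-lattice $g(X_1)$, Helmers [6] proved that, uniformly in $x$,
$$P\Big(\frac{U_n-\theta}{s_n}\le x\Big)=\Phi(x)+\frac{\phi(x)}{6\sigma_g^3\sqrt n}\big\{(2x^2+1)Eg^3(X_1)+3(x^2+1)E\big(g(X_1)g(X_2)h\big)\big\}+o(n^{-1/2}).$$
His standard error differs from $s_n$ by a deterministic factor $1+O(1/n)$. The case $m=1$ follows by using the kernel $\{h(x)+h(y)\}/2$.

Put $y_n=\ell-n\theta$ and $a=\phi(z)/(m\sigma_g)$. The expansion, (12) and the concentration of $ns_n^2$ give
$$\sqrt n\{\alpha-P(y_n>c)\}\to a\{b(F)+c\}$$
for each fixed $c$. They also give $\sqrt nP(|y_n|\le x)\le C(1+x)$ for all $x>0$. In particular, $\sqrt nP(y_n\in\cdot)$ converges vaguely to $a$ times Lebesgue measure.

Let $H_\mu$ be the distribution function of $\mu$. By (10), (11) and (22), on any compact interval and for any $\epsilon>0$, we have $|H-H_\mu|\le\epsilon$ outside an event of probability $O(1/n)$. Using (9), and (10) for the tails, we conclude that
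$$a\,b(F)=\lim\sqrt n\,E[H(y_n)-1\{y_n>0\}]=a\int(H_\mu-1\{y>0\})\,dy=-a\int y\mu\,dy.$$
Thus $ED_n^*\to b(F)$, which proves (6). ∎

## Appendix. Some technical lemmas

Let $c=\sum_kc_k$ be a power series in $\tilde w=w-\mathbf 1$ with complex coefficients, where $c_k$ is homogeneous of degree $k$. Let $|c_k|$ be the Euclidean norm of its symmetric coefficient tensor, known as the Bombieri norm. Put $\|c\|_\rho=\sum_k\rho^k|c_k|$ and $\tilde w_J=\prod_{i\in J}\tilde w_i$.

**Lemma A.1.** *The series with $\|c\|_\rho<\infty$ form a Banach algebra. We have $|c(w)|\le\|c\|_\rho$ for $|\tilde w|\le\rho$, and $\|c(\cdot+a)\|_\rho\le\|c\|_{\rho+|a|}$, where lengths are Euclidean. For $\rho'<\rho$,*
$$\sum_i\|\partial_ic\|_{\rho'}^2\le(\rho-\rho')^{-2}\|c\|_\rho^2, \tag{A.1}$$
$$\Big\|\sum_{|J|=j}\tilde w_Jc^J\Big\|_{\rho'}\le\frac{\rho'^j}{1-\rho'/\rho}\Big(\sum_{|J|=j}\|c^J\|_\rho^2\Big)^{1/2}. \tag{A.2}$$

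**Proof.** The Euclidean norm is multiplicative on tensor products and does not increase under symmetrization. Contraction with a vector $a$ multiplies it by at most $|a|$. These facts give the first three assertions.

For (A.1), use $\sum_i|\partial_ic_k|^2=k^2|c_k|^2$, Minkowski's inequality and $k\rho'^{k-1}(\rho-\rho')\le\rho^k$. In (A.2), the part of degree $k+j$ has norm at most
$$\Big(\sum_J|c_k^J|^2\Big)^{1/2}\le\rho^{-k}\Big(\sum_J\|c^J\|_\rho^2\Big)^{1/2}.$$
Multiply by $\rho'^{k+j}$ and sum over $k$. ∎

**Lemma A.2.** *There is $\gamma=\gamma(m)>0$ such that the following hold for large $K$ and $n\ge K^4$. All radii lie in $[\gamma r_0/2,\gamma r_0]$, and those on the left are smaller than those on the right by a fixed fraction of $r_0$. The constants do not depend on $K$, $n$ or the sample.*

(a) $\|r^{-2}-r_0^{-2}\|\le r_0^{-2}/9$ *and* $\|r^{\pm1}\|\le2r_0^{\pm1}$.

(b) $\sum_i\|\Delta_{\{i\}}c\|^2+\max_I\|\Delta_Ic\|^2+n\operatorname{av}\|\Delta_Ic\|^2\le Cr_0^{-2}\|c\|^2$.

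(c) $\|d_I\|\le C$, $\ \operatorname{av}\|d_I+\sum_{i\in I}u_i\|^2\le C/n$ *and* $\operatorname{av}\|d_I\|^2\le Cr_0^2/n$.

(d) $\|\operatorname{av}_wc_I\|+n^{-1}\|\mathcal Dc_I\|\le C\operatorname{av}\|c_I\|+Cr_0n^{-1/2}(\operatorname{av}\|c_I\|^2)^{1/2}$.

(e) $\|\mathcal D\Delta_Ic\|\le C\|c\|$ *and* $\|\mathcal Dd_I+r^2-K^4\|\le Cr_0$.

**Proof.** Let $P$ be $\operatorname{av}w_I$ or $\operatorname{av}(w_Ih_I)$. In each of $P$, $n\partial_iP$ and $n^2\partial_i\partial_jP$, the coefficient of $\tilde w_J$ is $O(n^{-|J|})$. At radii up to $4\gamma r_0$, these series are therefore bounded and lie within $C\gamma r_0/\sqrt n$ of their constant terms. For small $\gamma$ we get $\|1/\operatorname{av}w_I\|\le2$, and the quotient rule gives
$$\|u\|\le Cn,\qquad \|u_i\|\le C,\qquad \|u_i-u_i(\mathbf 1)\|\le C\gamma r_0/\sqrt n,\qquad \|\partial_ju_i\|\le C/n. \tag{A.3}$$
Here $C$ does not depend on $\gamma$. In particular, $\sum_i\|u_i\|^2\le Cr_0^2$.

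(a) By (A.2) and (A.3), at radius $2\gamma r_0$,
$$\|r^2-r_0^2\|\le\sum_i\|u_i^2-u_i(\mathbf 1)^2\|+\Big\|\sum_i\tilde w_iu_i^2\Big\|\le C\gamma r_0^2.$$
Fix $\gamma$ so that this is at most $r_0^2/10$, and use the binomial series.

(b) Integration along a segment gives $\|\Delta_Jc\|_\rho\le\sum_{i\in J}\|\partial_ic\|_{\rho+\sqrt m}$ for $|J|\le m$. Now apply (A.1).

Likewise, $\Delta_Ic-\sum_{i\in I}\Delta_{\{i\}}c$ is a sum of translates of $\Delta_{\{i\}}\Delta_{\{j\}}c$ over pairs $i<j$ in $I$. Two applications of (A.1) give
$$\operatorname{av}\Big\|\Delta_Ic-\sum_{i\in I}\Delta_{\{i\}}c\Big\|^2\le Cn^{-2}r_0^{-4}\|c\|^2. \tag{A.4}$$

(c) By (A.3),
$$d_I=-\sum_{i\in I}u_i-z\Delta_Ir+O(1/n) \tag{A.5}$$
in norm. Apply (b) to $r$.

(d) We have $\operatorname{av}(w_Ic_I)=\sum_J\tilde w_Jc^J$, where $c^J=\operatorname{av}(1\{I\supset J\}c_I)$. The Cauchy–Schwarz inequality gives $\sum_{|J|=j}\|c^J\|^2\le Cn^{-j}\operatorname{av}\|c_I\|^2$. Apply (A.2) for $1\le j\le m$, and use $r_0\le C\sqrt n$ and $\|nh_I-u\|\le Cn$.

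(e) Differentiating $u$ gives $w_iu_i=\mathcal D1\{i\in I\}$. Hence
$$\mathcal D\sum_{i\in I}c^i=\sum_iw_iu_ic^i.$$
By (A.2) and (A.3), the right side has norm at most $Cr_0(\sum_i\|c^i\|^2)^{1/2}$. Take $c^i=\Delta_{\{i\}}c$ and use (b), (d) and (A.4) to obtain the first inequality. Taking $c^i=u_i$ gives $\mathcal D\sum_{i\in I}u_i=r^2-K^4$. The second inequality now follows from (A.5), (d) and the first inequality applied to $r$. ∎

**Lemma A.3.** *Assume* (A1) *and* (A2). *There is $\epsilon>0$ such that, for $|\theta'-\theta|<\epsilon$, every exact $L_n$ and every bounded complex function $a$,*
$$E\Big[(h-\theta')\prod_{j\le m}a(X_j)\Big]=0\quad\Longrightarrow\quad E\Big[(1\{L_n>\theta'\}-\alpha)\prod_{j\le n}a(X_j)\Big]=0.$$

**Proof.** Call the two expectations $P_1(a)$ and $P_2(a)$. For positive $a$, the implication is (4) applied to the distribution proportional to $a\,dF$.

The reducible forms of degree $m$, together with zero, form a closed set. So for $\theta'$ near $\theta$, $P_1$ is irreducible on the space in (A2). It remains irreducible on any larger finite-dimensional space, because a factorization into homogeneous factors would restrict to one on the smaller space. Choose such a space containing $1$, $g$ and the real and imaginary parts of the given $a$. Take coordinates $x_1,\dots,x_d$ on it, with $x_1$ in the direction of $g$.

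At $\theta'=\theta$ we have $P_1(1+sg)=ms\sigma_g^2+O(s^2)$. Thus, for small $\epsilon$, $P_1$ changes sign on a short segment of positive functions parallel to $g$. It also changes sign on all nearby parallel segments. Each of these segments contains a common zero of $P_1$ and $P_2$.

If $P_1$ did not divide $P_2$, Gauss's lemma would give polynomials $B_1,B_2$ such that $B_1P_1+B_2P_2$ is a nonzero polynomial in $x_2,\dots,x_d$ alone. That polynomial would vanish on an open set, which is impossible. Hence $P_1$ divides $P_2$, and the implication holds at complex points too. ∎

**Lemma A.4.** *Assume* (A1). *Let $\mu\in\mathcal N(F)$ be a continuous density bounded above and below by positive multiples of $(1+|y|)^{-4}$, and define $\mathcal C$ by* (23). *For $\nu\in\mathcal N(F)$, we have*
$$\inf_{f\in\mathcal C}\int\varphi f\,dy\le\int\varphi\,d\nu$$
*in each of the following cases:*

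(a) $\varphi\in C_c(\mathbb R)$;

(b) *$\varphi(y)=y^2$, all zeros in $Z$ are simple, and $\nu$ has finite variance and the same mean as $\mu$.*

**Proof.** For $e\in C_c$, put
$$\Pi(e)=\inf\Big\{\int\varphi\,\mathcal Tq'\,dy:\ q\in C_c^\infty,\ \mu+\mathcal Tq'+e\ge0\Big\}.$$
This functional is convex and nonincreasing. It never equals $-\infty$, because $\varphi$ is bounded below. Since $\mu>0$, it is finite near zero on every line through zero.

By the Hahn–Banach theorem, there is a linear functional $\Lambda$ with $\Pi(e)\ge\Pi(0)-\Lambda(e)$. Monotonicity makes $\Lambda$ positive, so it is a Radon measure. Taking $e=-\mathcal Tq'-\zeta\mu$, with $\zeta\in C_c$ and $0\le\zeta\le1$, gives
$$\int\varphi\,\mathcal Tq'\,dy\ge\Pi(0)+\Lambda(\mathcal Tq')+\Lambda(\zeta\mu).$$
As $q$ ranges over a linear space, $\Gamma=\varphi\,dy-\Lambda$ annihilates every $\mathcal Tq'$. Letting $\zeta\uparrow1$ gives $\Lambda(\mu)\le-\Pi(0)<\infty$. Hence $\Gamma$ is a tempered distribution, its Fourier transform satisfies $t\chi(t)\hat\Gamma=0$, and
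$$\int\mu\,d\Gamma\ge\int\varphi\mu\,dy+\Pi(0)=\inf_{f\in\mathcal C}\int\varphi f\,dy. \tag{A.6}$$

Let $\kappa$ be an even Schwartz probability density whose Fourier transform has compact support. Then $\Gamma*\kappa$ is a finite linear combination of functions $y^de^{ity}$. Here $t$ is a real zero of $t\chi(t)$ and $d$ is less than its multiplicity. The multiplicity at $t=0$ is two. Moreover $\Gamma*\kappa\le\varphi*\kappa$.

In case (b), only $1$, $y$ and $e^{ity}$ with $t\in Z$ occur.

In case (a), $\Gamma*\kappa$ is bounded above. Write its part of highest degree as $y^dA(y)$, where $A$ is a nonzero real almost periodic function. If $d\ge2$, then $A$ has mean zero and exceeds a positive constant at arbitrarily large $y$. If $d=1$, then $A$ comes close to a fixed nonzero value arbitrarily far out in both directions. Both possibilities contradict the upper bound, so $d=0$.

In either case, $\Gamma*\kappa$ has the same integral against $\mu$ and $\nu$. Therefore
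$$\int\kappa*\mu\,d\Gamma=\int\Gamma*\kappa\,d\nu\le\int\varphi*\kappa\,d\nu.$$
Rescale $\kappa$ towards a point mass. Then $\kappa*\mu\to\mu$ and $\kappa*\mu\le C\mu$. Dominated convergence and (A.6) complete the proof. ∎

**Lemma A.5.** *For the mean of the uniform distribution on $[-1,1]$, all zeros in $Z$ are simple and $v(F)=1/5$.*

**Proof.** Here $\chi(t)=i(\sin t-t\cos t)/t^2$. The derivative of $\sin t-t\cos t$ is $t\sin t$, so the zeros in $Z$ are simple. The density $\mu_0(y)=\frac34(1-y^2)_+$ has characteristic function $3\chi(t)/(it)$ and variance $1/5$. Hence $v(F)\le1/5$.

For the lower bound, let $k$ be the even function that equals $y^2$ on $[-1,1]$ and is continued by the Volterra equation
$$k(y+1)+k(y-1)=M(y):=\int_{y-1}^{y+1}k,\qquad y>0.$$
We have $\mu_0''=\frac32(\delta_1+\delta_{-1}-1_{[-1,1]})$, where $\delta_{\pm1}$ are point masses. So $k*\mu_0$ is affine and even, and therefore equals $1/5$.

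Differentiation shows that $\int_{y-1}^{y+1}k^2-M(y)^2/2$ is constant, with value $8/45$. Since $\int_{-1}^1(\mu_0-\frac12)^2=\frac1{10}$, the Cauchy–Schwarz inequality gives $|M/2-1/5|\le2/15$. In particular $0\le M\le1$. It follows that $k\le1$ on $(1,3]$, and that $|k|\le j+1$ on $(2j-1,2j+1]$ for $j\ge1$. Thus $k$ has at most linear growth and $k(y)\le y^2$ everywhere.

Take $\kappa$ as in the preceding proof. Since $(k-\frac15)*\mu_0=0$, the function $(k-\frac15)*\kappa$ is a trigonometric polynomial with frequencies in $Z$. Every $\nu\in\mathcal N(F)$ therefore satisfies
$$\tfrac15=\int k*\kappa\,d\nu\le\int y^2\,d\nu+\int y^2\kappa\,dy.$$
Centre $\nu$ and let $\kappa$ shrink to a point mass. This gives $v(F)\ge1/5$. ∎
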